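\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Aligning Latent Strata by Rank Invariance\\ When Treatment Affects the Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every proxy for a latent confounder causes or is caused by treatment, the triple proxy approach of Deaner (2022) can recover the latent strata only within each treatment arm, under labels that need not agree. Deaner adds a rank invariance condition and bounds average effects. We ask what this condition identifies once the within-arm step has succeeded. We assume that step, and verify it for replicated additive measurements. The answer depends on the dimension $d$ of the confounder. Suppose $d\geq2$, the arms share a compact convex latent support, and the outcome regression is smooth, separates strata, and satisfies a rank condition on its gradients. Then the labels have a unique alignment, so average effects and the distribution of conditional effects are point identified. With enough covariate values, generic regressions give identification on any open support. Under a uniform rank condition and bounds on slopes, the alignment is Lipschitz stable. For $d=1$ and smooth monotone regressions we derive the sharp identified set from an ordinary differential equation.
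\end{abstract}

Confounders are often measured after treatment. A researcher who wants to control for ability may have only tests taken after an educational intervention. Removing the noise from the scores does not solve her problem, because treated and untreated students with the same true score need not have started with the same ability (Rosenbaum, 1984; Angrist and Pischke, 2009, Section 3.2.3).

Deaner (2022, Appendix A) meets this difficulty in a nonparametric model with a latent confounder $W$. He applies the method of Hu and Schennach (2008) in each treatment arm, which leaves an unknown map between the labels of $W$ in the two arms. We call this map the \emph{alignment}. He then imposes a condition under which, at each value $v$ of a pre-treatment proxy $V$, treatment preserves the ranking of strata by mean outcome. His Theorem A.2 bounds average effects by comparing the best and worst strata at each $v$. The bounds coincide only if the conditional effect does not vary with $W$.

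These bounds treat each $v$ separately, but the alignment is the same for every $v$. It must therefore preserve many rankings at once. How much freedom does that leave?

We show that it can leave none, and that a confounder of higher dimension helps. Taking the within-arm step as given, we obtain four results.
\begin{enumerate}
\item Let $W$ have dimension $d\geq2$ and a common compact convex support in the two arms. Under smoothness, separation, and a gradient rank condition, the joint law of each potential outcome with the treatment and confounder is identified up to a single relabeling (Theorem 3.1). A $V$ with $d+1$ values can suffice. Rival structures need not be smooth.
\item If certain cross-ratios of gradients distinguish strata, the same conclusion holds on any open support (Theorem 3.2). This condition is generic when $d\geq2$ and $V$ has at least $(2d+1)(d+2)$ values.
\item For scalar $W$ and smooth monotone regressions, we find the sharp identified set under Deaner's condition (Theorem 3.3). It can be much smaller than his interval.
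\item If the same $d+1$ values of $V$ satisfy the conditions in item 1 everywhere, with $C^3$ regressions and bounded slopes, the alignment is Lipschitz stable (Theorem 4.1). Allowing violations of rank invariance of size $\delta$ then moves average effects by $O(\delta)$.
\end{enumerate}

Allman et al.\ (2015) showed for binary variables that exchanging labels in one arm can change causal conclusions. The usual remedy is a proxy that is independent of treatment given $W$ (Kuroki and Pearl, 2014; Miao et al., 2018; Deaner, 2022, Section 3). Guo et al.\ (2026) align labels either with such a proxy or with a known labeling functional. Ghassami et al.\ (2023) allow two invalid proxies and obtain bounds. We use neither an excluded proxy nor a labeling functional.

Families of level sets like ours are the \emph{webs} of Blaschke and Bol (1938), which Debreu (1960) used to obtain cardinal utility from ordinal data. Cross-ratios are classical invariants of webs. The fact that a homeomorphism between webs is smooth is due to Dufour and Jean (1985), and we reprove the version we need. For linear indices, related arguments appear in post-nonlinear source separation (Babaie-Zadeh et al., 2002). Torgovitsky (2015) and D'Haultf\oe uille and F\'evrier (2015) iterate monotone maps to identify models with instruments. To our knowledge, the global uniqueness and stability results below, and their use for latent confounding, are new.

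Section 1 gives an example and Section 2 describes the model. Section 3 treats identification, Section 4 treats stability, and Section 5 concludes. Proofs are in the appendix.

\subsection*{Notation and Technicalities}

The treatment $X$ is binary and $Y=Y(X)$. The vector $V$ has support $\cV$ and may be discrete or continuous. Define
\[
m_x(w,v)=E[Y(x)|W=w,V=v],\qquad \beta=m_1-m_0,\qquad \tau_x=E[\beta(W,V)|X=x].
\]
We assume these means exist. The average treatment effect is $\tau=\sum_xP(X=x)\tau_x$.

A \emph{structure} is a joint law for all the variables, with $W$ in a standard Borel space. A \emph{rival} is a structure that satisfies the maintained assumptions and gives the observables their true law. An object is identified if all rivals agree on it.

Gradients are with respect to $w$. Vectors in $\R^d$ are in \emph{general position} if every $d$ of them are linearly independent. A \emph{convex body} is a compact convex set with non-empty interior.

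\section{A Motivating Example}

Let $W=(W_1,W_2)$ be mathematical and verbal ability, with a positive density on $[0,1]^2$. A placement test $V$ sets the share of mathematics in a student's curriculum. Mean GPA without and with an intervention is
\[
m_0(w,v)=vw_1+(1-v)w_2,\qquad m_1(w,v)=3m_0(w,v)-1 .
\]
The researcher does not know these functional forms. Selection into treatment depends on $W$ and $V$ in an unknown way, and the intervention distorts later test scores in an unknown way. Deaner's bounds on the effect on the treated are $[-1,1]$.

Suppose a rival pairs the untreated stratum $w$ with the treated stratum $\varphi(w)$. Consider continuous $\varphi$ for the moment. Rank invariance requires $m_0(\varphi(w),v)=\gamma_v(m_0(w,v))$ for increasing bijections $\gamma_v$ of $[0,1]$.

With two curricula, $v\in\{0,1\}$, this says only that $\varphi(w)=(\gamma_1(w_1),\gamma_0(w_2))$. Each ability scale can still be stretched. A third curriculum, $v=1/2$, adds the restriction
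\[
\gamma_{1/2}\Big(\frac{w_1+w_2}{2}\Big)=\frac{\gamma_1(w_1)+\gamma_0(w_2)}{2}.
\]
This is Pexider's equation, whose monotone solutions are affine. The only increasing affine bijection of $[0,1]$ is the identity, so the rival pairs the strata correctly. Theorem 3.1 shows that this conclusion does not depend on linearity.

With scalar ability and $m_0(w,v)=w$, every curriculum ranks students in the same way and the argument is unavailable. If $W$ is uniform among the treated, Theorem 3.3 gives the sharp set $(-1/3,1/3)$ for the effect on the treated.

\section{Partial Identification in Deaner (2022)}

In Deaner's Figure 7.a there are three proxies. The proxy $V$ affects treatment, while $Z$ and $C$ are affected by it. The joint law factorizes as
\begin{equation}\label{graph}
f(w,v,x)\,f(z|w,x)\,f(c|w,x)\,f(y|w,v,x,c).
\end{equation}
We maintain three assumptions, meaning that they restrict rivals as well as the true structure.

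\begin{assumption}[Unconfoundedness and overlap]\label{a1}
For $x=0,1$, $Y(x)\indep X|(W,V)$ and $P(X=x)>0$. The law of $(W,V)$ given $X=x$ has the same null sets as $P_W\otimes P_V$.
\end{assumption}

\begin{assumption}[First stage]\label{a2}
The law of the observables determines the law of $(Y,X,V,A)$, where $A=a_X(W)$ for unknown measurable injections $a_0,a_1$. That is, any two observationally equivalent structures in the model admit such \emph{labels} $A$ with the same joint law.
\end{assumption}

Deaner obtains Assumption \ref{a2} from Hu and Schennach (2008). Our arguments do not use their theorem or depend on how the first stage is achieved. Here is one primitive condition, based on the argument of Kotlarski (1967).

\begin{proposition}[Replicated post-tests]\label{p1}
Consider the model in which $Z=a_X(W)+\epsilon$ and $C=a_X(W)+\eta$, where $a_0,a_1$ are unknown bounded measurable injections into $\R^q$. Conditional on $X$, suppose that $\eta\indep W$, that $\epsilon\indep(Y,V,W,\eta)$, and that $\epsilon$ has mean zero and a non-vanishing characteristic function. Then Assumption \ref{a2} holds.
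\end{proposition}

\begin{assumption}[Rank invariance]\label{a3}
For almost all $v$ there is a strictly increasing function $g_v$ with $m_1(W,v)=g_v(m_0(W,v))$ almost surely.
\end{assumption}

We say that rank invariance is \emph{strong} if $g_v(t)-t$ is also non-decreasing. Apart from null sets and a boundedness condition, this is Deaner's Assumption 11. His Theorem A.2 states that
\begin{equation}\label{db}
E[\underline s(V)|X=x]\leq\tau_x\leq E[\bar s(V)|X=x],
\end{equation}
where $\underline s(v)=\operatorname{ess\,inf}m_1(\cdot,v)-\operatorname{ess\,inf}m_0(\cdot,v)$ and $\bar s$ is defined in the same way with suprema.

\section{Identifying Causal Effects}

\subsubsection*{Objects of Interest}

The first stage gives the regressions $r_x(a,v)=E[Y|A=a,V=v,X=x]$. An \emph{alignment} is a measurable bijection $\varphi$ from a full-measure set of labels in arm 0 to a full-measure set of labels in arm 1, which preserves null sets in both directions. The true alignment is $a_1\circ a_0^{-1}$.

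\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a2}, each rival has an alignment $\varphi$. If its strata are named by their labels in arm 0, its mean potential outcomes are $r_0(a,v)$ and $r_1(\varphi(a),v)$. Its law of $(Y(x),X,V,W)$ is determined by $\varphi$ and the first stage. In particular its average effects are
\begin{equation}\label{tau}
\tau_0(\varphi)=E[r_1(\varphi(A),V)-Y|X=0],\qquad
\tau_1(\varphi)=E[Y-r_0(\varphi^{-1}(A),V)|X=1].
\end{equation}
Conversely, if the truth has the form (\ref{graph}), every alignment arises from an observationally equivalent structure of that form which satisfies Assumption \ref{a1}.
\end{lemma}

The converse only renames the strata within an arm. Our statements of sharpness and non-identification concern models of the form (\ref{graph}) that permit smooth renamings of this kind, as the model in Proposition \ref{p1} does.

\subsection{Multidimensional Confounders}

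The next assumption restricts only the true structure.

\begin{assumption}\label{a4}
i. $W$ has a positive density on a convex body $\cW\subset\R^d$, with $d\geq2$.

ii. Each $m_0(\cdot,v)$ is $C^2$ on a neighborhood of $\cW$. Both $m_0$ and $\nabla m_0$ are continuous on $\cW\times\cV$.

iii. For any $w,w'\in\cW$ there are $v_0,\dots,v_d\in\cV$ such that the gradients $\nabla m_0(\cdot,v_i)$ are in general position at $w$ and at $w'$.

iv. If $w\neq w'$, then $m_0(w,v)\neq m_0(w',v)$ for some $v\in\cV$.
\end{assumption}

Part iii is a relevance condition: $V$ must shift the rates at which the components of $W$ substitute for one another. For $d=2$ it asks for three distinct marginal rates of substitution. Parts iii and iv hold in an index model $m_0(w,v)=h(b(v)\cdot w,v)$ if $h$ has a positive derivative in the index and some $d+1$ of the vectors $b(v)$ are in general position.

\begin{theorem}[Point identification]\label{t1}
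Maintain Assumptions \ref{a1}--\ref{a3}, and suppose the true structure satisfies Assumption \ref{a4}. Then every rival has the true alignment. Hence the laws of $(Y(x),X,V,W)$, $x=0,1$, are identified up to one common relabeling of $W$. In particular $\tau_0$, $\tau_1$, $\tau$, the laws of $Y(0)$ and $Y(1)$, and the law of $\beta(W,V)$ are point identified.
\end{theorem}

The idea of the proof is as follows. A relabeling that preserves $d+1$ rankings must stretch all directions by comparable amounts. When $d\geq2$, the stretching at different points is also linked. This gives a lower bound on its Jacobian that is the same for all such relabelings. If one of them moved any stratum, its iterates would fit infinitely many disjoint sets, with volumes bounded below, inside $\cW$.

Two examples show the limits of the theorem. Both satisfy strong rank invariance.

First, $d+1$ gradients cannot be replaced by $d$. Let $\cW=[0,1]^d$, $\cV=\{1,\dots,d\}$, and $m_x(w,v)=(1+x)w_v$. The alignment with coordinates $w_j+w_j(1-w_j)/2$ changes the conditional effect from $w_v$ to $2w_v-w_v^2$.

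Second, boundedness cannot be dropped. If $\cW=\R^d$ and $m_0=m_1=b(v)\cdot w$, the alignment $w\mapsto w+u$ changes the conditional effect from zero to $b(v)\cdot u$.

\subsection{Matching on Cross-Ratios}

The second example is exceptional. Typically a stratum can be recognized from the regression near it, without reference to the boundary of the support.

Fix $v_1,\dots,v_{d+2}$ and write $\nabla_i=\nabla m_0(w,v_i)$. For $i,j\leq4$ let $[ij]=\det(\nabla_i,\nabla_j,\nabla_5,\dots,\nabla_{d+2})$. When the gradients are in general position, define
\[
\rho(w;v_1,\dots,v_{d+2})=\frac{[13]\,[24]}{[14]\,[23]} .
\]
For $d=2$ this is the cross-ratio of four marginal rates of substitution. It is unchanged if each gradient is rescaled, or if one invertible matrix is applied to all of them.

\begin{assumption}\label{a5}
$W$ has a positive density on an open set $\cW\subset\R^d$, with $d\geq2$, and $\nabla m_0$ is continuous on $\cW\times\cV$. For any $w\neq w'$ there are $d+2$ values of $v$ whose gradients are in general position at both points and whose cross-ratios at the two points differ.
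\end{assumption}

\begin{theorem}[Open supports]\label{t2}
Theorem \ref{t1} remains true with Assumption \ref{a5} in place of Assumption \ref{a4}.
\end{theorem}

If the labels $a_x$ are diffeomorphisms and each $g_v$ has a positive derivative, the chain rule shows that $\rho$ can be computed from $r_x$ in either arm. The alignment is then explicit: match strata that have the same cross-ratios.

\begin{proposition}[Genericity]\label{p2}
Let $d\geq2$ and $N=(2d+1)(d+2)$. Suppose $\cV$ contains distinct points $v_1,\dots,v_N$, and each $m_0(\cdot,v_j)$ is $C^2$ on a neighborhood of $\cW$. Choose continuous functions $\chi_j$ with $\chi_j(v_i)=1\{i=j\}$. For Lebesgue-almost all polynomials $p_1,\dots,p_N$ of degree at most three, the regression
\[
m_0(w,v)+\sum_j\chi_j(v)p_j(w)
\]
satisfies Assumptions \ref{a4}.iii and \ref{a4}.iv and the cross-ratio condition in Assumption \ref{a5}.
\end{proposition}

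\subsection{Rank Invariant Proxies}

The rankings need not come from the outcome.

\begin{corollary}\label{c1}
Maintain Assumptions \ref{a1} and \ref{a2}. Suppose the first stage also recovers, as functions of the label, finitely many indices $\mu_{xj}(w)$, such as $E[Z_j|W=w,X=x]$. In place of Assumption \ref{a3}, maintain that each $\mu_{1j}$ is a strictly increasing function of $\mu_{0j}$. If the true $\mu_{0j}$ satisfy Assumption \ref{a4} or \ref{a5}, with $j$ in the role of $v$, the conclusions of Theorem \ref{t1} hold.
\end{corollary}

For example, in Proposition \ref{p1} three subtests may measure two abilities. Treatment may transform each true subtest score by its own unknown increasing function. No rank restriction on the outcome is needed.

\subsection{Scalar Confounders}

\begin{assumption}\label{a6}
$\cV$ is compact, and the labels can be chosen to have a positive density on $[0,1]$ in each arm with the following properties. The functions $r_x$ and $\partial_ar_x$ are continuous on $[0,1]\times\cV$. The derivative $\partial_ar_x$ is positive and is Lipschitz in $a$ uniformly in $v$.
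\end{assumption}

Define
\[
H(a,b)=\max_{v\in\cV}\frac{\partial_ar_0(a,v)}{\partial_ar_1(b,v)},
\]
and extend $H$ to all real $b$ by projecting $b$ onto $[0,1]$. Let $\varphi_-$ and $\varphi_+$ solve
\begin{equation}\label{ode}
\varphi'(a)=H(a,\varphi(a))
\end{equation}
with $\varphi_-(0)=0$ and $\varphi_+(1)=1$. To evaluate (\ref{tau}) at $\varphi_\pm$, set the inverse equal to $0$ below the range of the function and to $1$ above it.

\begin{theorem}[Sharp bounds]\label{t3}
Maintain Assumptions \ref{a1} and \ref{a2} and strong rank invariance, in a model of the form (\ref{graph}) that permits smooth renaming within arms. Suppose Assumption \ref{a6} holds. If $\varphi_-(1)=1$, the alignment is identified and equals $\varphi_-$. Otherwise the identified set for $\tau_x$ is the non-empty open interval
\[
\big(\tau_x(\varphi_-),\ \tau_x(\varphi_+)\big),
\]
and likewise for $\tau$.
\end{theorem}

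When the true $W$ can serve as the label in Assumption \ref{a6}, point identification is equivalent to $\min_v\partial_w\beta(w,v)=0$ for every $w$. The minimizing $v$ may change with $w$. By contrast, (\ref{db}) collapses only if $\partial_w\beta$ vanishes for all $w$ and $v$.

In the scalar example of Section 1, $\varphi_-(a)=a/3$ and $\varphi_+(a)=(a+2)/3$. The resulting interval for $\tau_1$ is one third as long as (\ref{db}).

\section{Stability}

Assumptions \ref{a4} and \ref{a5} involve derivatives, so one might expect alignment to be an ill-posed problem. We show that it is well posed when one set of $d+1$ covariate values works everywhere.

Fix $v_0,\dots,v_d$ and consider the surfaces
\[
S_x=\{(m_x(w,v_0),\dots,m_x(w,v_d)):w\in\cW\}\subset\R^{d+1}.
\]
These do not depend on the labels. Let $\cG_L$ be the set of maps $\Gamma(s)=(\gamma_0(s_0),\dots,\gamma_d(s_d))$ in which each $\gamma_i:\R\to\R$ has all its difference quotients in $[1/L,L]$. We use the maximum norm on $\R^{d+1}$ and write $d_H$ for Hausdorff distance.

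\begin{theorem}[Lipschitz stability]\label{t4}
Let $\cW\subset\R^d$ be a convex body, with $d\geq2$. Suppose the functions $\mu_i=m_0(\cdot,v_i)$, $i=0,\dots,d$, are $C^3$ near $\cW$, separate its points, and have gradients in general position throughout $\cW$. Suppose $m_1(\cdot,v_i)=g_i\circ\mu_i$, where $G=(g_0,\dots,g_d)\in\cG_L$. Then there is a constant $K$, depending only on $\cW$, the $\mu_i$, and $L$, such that
\[
\sup_{s\in S_0}|\Gamma(s)-G(s)|\leq K\,d_H\big(\Gamma(S_0),S_1\big)\qquad\text{for all }\Gamma\in\cG_L .
\]
\end{theorem}

\begin{corollary}\label{c2}
Suppose the conditions of Theorem \ref{t4} hold.

i. Let $\hat S_0,\hat S_1$ be compact sets with $d_H(\hat S_x,S_x)\leq\delta$. If $\hat\Gamma$ minimizes $d_H(\Gamma(\hat S_0),\hat S_1)$ over $\cG_L$, then $\sup_{S_0}|\hat\Gamma-G|\leq2K(L+1)\delta$.

ii. Suppose also that $W$ has a positive density on $\cW$, and that $m_0,m_1$ are continuous and Lipschitz in $w$ uniformly in $v$. Maintain Assumptions \ref{a1} and \ref{a2}. Instead of Assumption \ref{a3}, require of a rival only that, for almost all $v$, its $m_1(W,v)$ is almost surely within $\delta$ of a function of its $m_0(W,v)$ with difference quotients in $[1/L,L]$. Then its $\tau_0$, $\tau_1$, and $\tau$ are within $K'\delta$ of their true values, where $K'$ depends on neither $\delta$ nor the rival.
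\end{corollary}

Part i says that the alignment step preserves whatever rate the first stage attains for the two surfaces. No derivative has to be estimated.

\section{Conclusion and Further Comparison with Excluded Proxies}

Under the conditions of Theorem \ref{t1} or \ref{t2}, rank invariance does the work of a proxy that is excluded from treatment. It yields the same objects, including the distribution of effects across latent strata. With a scalar confounder and monotone regressions it yields the set in Theorem \ref{t3}, which is usually an interval.

The two approaches have different costs. Ours needs several distinct rankings of the strata to survive treatment, and it uses common latent support. We have not characterized the identified set when $d\geq2$ and both Assumptions \ref{a4} and \ref{a5} fail. The constant in Theorem \ref{t4} comes from a compactness argument and is not explicit. Estimation of the first stage remains a separate problem.

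\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Allman, E., Rhodes, J., Stanghellini, E., and Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. \emph{Journal of Causal Inference}, 3.

Angrist, J., and Pischke, J.-S. (2009). \emph{Mostly Harmless Econometrics}. Princeton University Press.

Babaie-Zadeh, M., Jutten, C., and Nayebi, K. (2002). A geometric approach for separating post non-linear mixtures. \emph{Proceedings of EUSIPCO}.

Blaschke, W., and Bol, G. (1938). \emph{Geometrie der Gewebe}. Springer.

Breiman, L., and Friedman, J. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{Journal of the American Statistical Association}, 80.

Deaner, B. (2022). Controlling for latent confounding with triple proxies. arXiv:2204.13815.

Debreu, G. (1960). Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences}. Stanford University Press.

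D'Haultf\oe uille, X., and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica}, 83.

Dufour, J.-P., and Jean, P. (1985). Rigidity of webs and families of hypersurfaces. In \emph{Singularities and Dynamical Systems}. North-Holland.

Ghassami, A., Zhang, Y., Shpitser, I., and Tchetgen Tchetgen, E. (2023). Partial identification of causal effects using proxy variables. arXiv:2304.04374.

Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

Hu, Y., and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics}, 20.

Kuroki, M., and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101.

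Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105.

Nagumo, M. (1942). \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen. \emph{Proceedings of the Physico-Mathematical Society of Japan}, 24.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Rosenbaum, P. (1984). The consequences of adjustment for a concomitant variable that has been affected by the treatment. \emph{Journal of the Royal Statistical Society A}, 147.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica}, 83.
\par\endgroup

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{p1}]
Condition on $X=x$ and write $\psi$ for characteristic functions. For $t$ near zero,
\[
\frac{E[iZe^{it\cdot C}]}{E[e^{it\cdot C}]}
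=\frac{\nabla\psi_A(t)\,\psi_\eta(t)}{\psi_A(t)\,\psi_\eta(t)}=\nabla\log\psi_A(t).
\]
This determines $\psi_A$ near zero. Since $A$ is bounded, $\psi_A$ is analytic, so it is determined everywhere and is non-zero on a dense set. Thus $\psi_Z=\psi_A\psi_\epsilon$ determines the continuous function $\psi_\epsilon$. Dividing the characteristic function of $(Y,V,Z)$ by $\psi_\epsilon$ gives that of $(Y,V,A)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
Let the rival have confounder $\tilde W$ and labels $\tilde a_x$ that reproduce the first stage. By Assumption \ref{a1}, the laws of $\tilde W$ in the two arms have the same null sets. Hence $\varphi=\tilde a_1\circ\tilde a_0^{-1}$ is an alignment. The renamed confounder $\tilde a_0(\tilde W)$ equals $A$ if $X=0$ and $\varphi^{-1}(A)$ if $X=1$. Its joint law with $(Y,X,V)$ is therefore determined by $\varphi$ and the first stage. Assumption \ref{a1} then gives the laws of potential outcomes and the stated formulas.

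Conversely, given $\varphi$, define $\tilde W=A$ if $X=0$ and $\tilde W=\varphi^{-1}(A)$ if $X=1$. The pairs $(\tilde W,X)$ and $(W,X)$ determine each other. So (\ref{graph}) holds with $\tilde W$ in place of $W$, and we use its factors to define potential outcomes. Overlap holds because $\varphi$ preserves null sets.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Rigidity]\label{rigid}
Let $\cW\subset\R^d$ be a convex body, with $d\geq2$. Let $(\mu_j)_{j\in J}$ be finitely many functions that are $C^2$ near $\cW$. Suppose that for any two points of $\cW$, some $d+1$ of the gradients are in general position at both. Let $\varphi$ be a homeomorphism of $\cW$ with
\begin{equation}\label{conj}
\mu_j\circ\varphi=\gamma_j\circ\mu_j,\qquad j\in J,
\end{equation}
where $\gamma_j$ is an increasing homeomorphism of $I_j=\mu_j(\cW)$. Then every $\gamma_j$ is the identity.
\end{lemma}

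\begin{proof}
\emph{Step 1: smoothness.} By invariance of domain, $\varphi$ maps the interior of $\cW$ onto itself. Fix an interior point $w$. Number as $0,\dots,d$ a set of indices in general position at $w$ and $\varphi(w)$. Then $(\mu_1,\dots,\mu_d)$ are coordinates near each of these points. In these coordinates write $\mu_0=F$ near $w$ and $\mu_0=\tilde F$ near $\varphi(w)$. Both functions are $C^2$, and their partial derivatives $F_i,\tilde F_i$ are non-zero by general position. On a small box,
\begin{equation}\label{fe}
\gamma_0(F(t))=\tilde F(\gamma_1(t_1),\dots,\gamma_d(t_d)).
\end{equation}

The monotone function $\gamma_0$ is differentiable almost everywhere. For any $t_1$ we can therefore choose $t_2$ so that $\gamma_0$ is differentiable at $F(t)$. Solving (\ref{fe}) locally for $\gamma_1$ by the implicit function theorem shows that $\gamma_1$ is differentiable at $t_1$. The same holds for $\gamma_2,\dots,\gamma_d$, and then for $\gamma_0$ by (\ref{fe}). Differentiating gives
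\[
\gamma_1'(t_1)=\gamma_2'(t_2)\,\frac{\tilde F_2F_1}{\tilde F_1F_2},
\]
where the $\tilde F_i$ are evaluated at $(\gamma_1(t_1),\dots,\gamma_d(t_d))$. With $t_2,\dots,t_d$ fixed, the right side is continuous in $t_1$, so $\gamma_1$ is $C^1$. The right side is then $C^1$, so $\gamma_1$ is $C^2$. The same argument applies to $\gamma_2,\dots,\gamma_d$, and also to $\varphi^{-1}$. Thus $\varphi$ is a $C^2$ diffeomorphism of the interior.

\emph{Step 2: a uniform bound on the Jacobian.} Put $\lambda=|\det D\varphi|^{1/d}>0$. Below, $K$ denotes constants that depend only on $\cW$ and the $\mu_j$.

For indices numbered as above, let $D_i$ be the absolute determinant of the $d$ gradients other than $\nabla\mu_i$. By compactness of $\cW\times\cW$, we can choose the indices so that all $D_i\geq1/K$ at both $w$ and $\varphi(w)$. Near $w$, differentiating (\ref{conj}) gives
\begin{equation}\label{chain}
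D\varphi^{\top}\,(\nabla\mu_i\circ\varphi)=(\gamma_i'\circ\mu_i)\,\nabla\mu_i .
\end{equation}
Let $\Delta_i=\log D_i\circ\varphi-\log D_i$. Taking determinants in (\ref{chain}) with index $i$ omitted,
\[
\sum_{j\neq i}\log(\gamma_j'\circ\mu_j)=d\log\lambda+\Delta_i .
\]
These $d+1$ equations have the solution
\begin{equation}\label{loggamma}
\log(\gamma_i'\circ\mu_i)=\log\lambda+\frac1d\sum_{j=0}^d\Delta_j-\Delta_i .
\end{equation}
At $w$ the $\Delta_j$ are bounded by $K$, so $\gamma_i'\circ\mu_i\leq K\lambda$. By (\ref{chain}), $\|D\varphi\|\leq K\lambda$, and hence $|\nabla\Delta_j|\leq K(1+\lambda)$.

The left side of (\ref{loggamma}) is constant on level sets of $\mu_i$. So the derivative of $\log\lambda$ in any unit direction orthogonal to $\nabla\mu_i$ is at most $K(1+\lambda)$ in absolute value. The hyperplanes orthogonal to $\nabla\mu_0$ and $\nabla\mu_1$ span $\R^d$, and the angle between them is bounded below. Therefore $|\nabla\log\lambda|\leq K(1+\lambda)$. Equivalently,
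\[
|\nabla\log(1+1/\lambda)|\leq K
\]
throughout the interior. Since $\int_\cW\lambda^d=\operatorname{vol}(\cW)$, we have $\lambda\geq1$ at some point. Integrating along segments from that point gives $1+1/\lambda\leq2e^{K\operatorname{diam}\cW}$. Thus $\lambda\geq c$ for a constant $c>0$ that does not depend on $\varphi$.

\emph{Step 3: iteration.} Each iterate $\varphi^n$ satisfies the hypotheses of the lemma, so its Jacobian is at least $c^d$. Suppose $\gamma_j(t)\neq t$ for some $t\in I_j$. Let $U$ be the non-empty open set of interior points at which $\mu_j$ lies strictly between $t$ and $\gamma_j(t)$. On $\varphi^n(U)$, $\mu_j$ lies strictly between $\gamma_j^n(t)$ and $\gamma_j^{n+1}(t)$. The sequence $\gamma_j^n(t)$ is monotone, so the sets $\varphi^n(U)$ are disjoint. Each has volume at least $c^d\operatorname{vol}(U)$, which is impossible in a bounded set.
\end{proof}

In the proofs of Theorems \ref{t1} and \ref{t2} and the corollaries, we compose all labels in arm $x$ with $a_x^{-1}$. Then $r_x=m_x$, and the true alignment is the identity. Suppose a rival with alignment $\varphi$ satisfies Assumption \ref{a3}. Combining this with Assumption \ref{a3} for the truth, for every $v$ in a full-measure set $\cV^*$ we get
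\begin{equation}\label{ae}
m_0(\varphi(w),v)=\gamma_v(m_0(w,v))\quad\text{for almost all }w,
\end{equation}
where $\gamma_v$ is strictly increasing on its domain. The set $\cV^*$ is dense in $\cV$. By continuity, the values of $v$ in Assumptions \ref{a4} and \ref{a5} can always be taken from $\cV^*$.

\begin{proof}[Proof of Theorem \ref{t1}]
By compactness, finitely many $v\in\cV^*$ suffice for Assumption \ref{a4}.iii. The corresponding regressions form an immersion, so they separate all distinct pairs in a neighborhood of the diagonal of $\cW\times\cW$. The remaining pairs form a compact set. By Assumption \ref{a4}.iv, finitely many further values separate them. We obtain a finite set $J\subset\cV^*$ for which $\mu=(m_0(\cdot,j))_{j\in J}$ is injective and satisfies the gradient condition of Lemma \ref{rigid}.

Let $\cW^*$ be a full-measure set on which (\ref{ae}) holds for all $j\in J$. Both $\cW^*$ and $\varphi(\cW^*)$ are dense in $\cW$. So $\gamma_j$ is a strictly increasing bijection between two dense subsets of the interval $I_j$, and it extends to a homeomorphism of $I_j$. By density, $\Gamma=(\gamma_j)_{j\in J}$ maps $\mu(\cW)$ onto itself.

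Thus $\mu^{-1}\circ\Gamma\circ\mu$ is a homeomorphism of $\cW$ that satisfies (\ref{conj}) and equals $\varphi$ almost everywhere. By Lemma \ref{rigid} it is the identity. Lemma \ref{l1} gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Cover the pairs $w\neq w'$ by countably many products $U\times U'$ of open balls with closures in $\cW$. We can arrange that each product has $d+2$ regressions $\mu_j=m_0(\cdot,v_j)$, $v_j\in\cV^*$, with the following properties. Their gradients are in general position on $U$ and $U'$. Their cross-ratios take disjoint sets of values on $U$ and $U'$. The first $d$ of them, denoted $\bar\mu$, are coordinates on $U'$.

Let $B$ be the set of $w\in U$ such that $\varphi(w)\in U'$ and (\ref{ae}) holds for these $v_j$. It suffices to show that $B$ is null.

The restriction of $\gamma_j$ to $\mu_j(B)$ is bounded. Extend it to a non-decreasing function on $\R$. Since $\mu_j$ is a submersion on $U$, the derivative $\gamma_j'(\mu_j(w))$ exists for almost all $w\in B$. It is also positive for almost all $w\in B$. Indeed, $\gamma_j$ maps $\{\gamma_j'=0\}$ to a null set, whose preimage under $\mu_j$ is null in $U'$, and $\varphi$ preserves null sets in both directions.

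If $B$ is not null, it has a density point $w\in B$ at which all these derivatives exist and are positive. The map
\[
\Psi=(\bar\mu|_{U'})^{-1}\circ(\gamma_1,\dots,\gamma_d)\circ\bar\mu
\]
is defined near $w$, is differentiable at $w$, and agrees with $\varphi$ on $B$. For each $j$, the functions $\mu_j\circ\Psi$ and $\gamma_j\circ\mu_j$ agree on $B$. Their derivatives at the density point therefore agree:
\[
D\Psi(w)^{\top}\nabla\mu_j(\varphi(w))=\gamma_j'(\mu_j(w))\nabla\mu_j(w),\qquad j=1,\dots,d+2 .
\]
The right sides span $\R^d$, so $D\Psi(w)$ is invertible. The cross-ratios at $w$ and $\varphi(w)$ are then equal, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Split the $N$ values into $2d+1$ groups of $d+2$. Call a group \emph{bad} at a pair $w\neq w'$ if its gradients fail to be in general position at one of the points, or its two cross-ratios agree, or its first regression takes the same value at both points. If a group is bad, a fixed non-zero polynomial in its values and gradients at $w$ and $w'$ vanishes. The configurations in which all groups are bad therefore lie in a finite union of manifolds of codimension at least $2d+1$.

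Let $\theta$ collect the coefficients of the $p_j$. A cubic can take any prescribed values and gradients at two distinct points. So the map from $(w,w',\theta)$ to the values and gradients of the perturbed regressions is a $C^1$ submersion. The set of $(w,w',\theta)$ at which all groups are bad then lies in a finite union of $C^1$ manifolds of dimension at most $\dim\theta-1$. Its projection onto $\theta$ is null.

For every other $\theta$, each pair $w\neq w'$ has a group that is not bad. This gives all three conditions. The case $w=w'$ of Assumption \ref{a4}.iii follows by pairing $w$ with any other point.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
The maintained condition gives (\ref{ae}) with $\mu_{0j}$ in place of $m_0(\cdot,v)$. The proofs of Theorems \ref{t1} and \ref{t2} use Assumption \ref{a3} only through (\ref{ae}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
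Both regressions are strictly increasing in the label. A rival's alignment is therefore strictly increasing on a full-measure set, and it extends to an increasing homeomorphism $\varphi$ of $[0,1]$. It is absolutely continuous because it preserves null sets. Strong rank invariance says that $r_1(\varphi(a),v)-r_0(a,v)$ is non-decreasing in $a$. Using a countable dense set of $v$, this is equivalent to
\[
\varphi'(a)\geq H(a,\varphi(a))\quad\text{for almost all }a .
\]
The function $H$ is positive, bounded, and Lipschitz. Comparison with (\ref{ode}), forward from $0$ and backward from $1$, gives $\varphi_-\leq\varphi\leq\varphi_+$. If $\varphi_-(1)=1$, uniqueness for (\ref{ode}) gives $\varphi_-=\varphi=\varphi_+$.

Otherwise $\varphi_-(1)<1$ and $\varphi_+(0)>0$. Then $\varphi$ differs from each of $\varphi_\pm$ on an interval, and so does its inverse from theirs. Both functionals in (\ref{tau}) are increasing in $\varphi$, and the labels have positive densities. Hence $\tau_x(\varphi_-)<\tau_x(\varphi)<\tau_x(\varphi_+)$.

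For sharpness, let $k\geq0$ be a continuous function on $[0,1]$ that is not identically zero. Solve
\[
\varphi'=H(a,\varphi)+tk(a),\qquad\varphi(0)=0 .
\]
The endpoint $\varphi(1)$ is continuous in $(t,k)$. It is strictly increasing and unbounded in $t$, and it is below one at $t=0$. So exactly one $t>0$ gives $\varphi(1)=1$, and this $t$ is continuous in $k$. The resulting $\varphi_k$ is a $C^1$ diffeomorphism. By Lemma \ref{l1} it is the alignment of a rival.

If $k$ is supported in $[1-\varepsilon,1]$, then $\varphi_k=\varphi_-$ on $[0,1-\varepsilon]$. If $k$ is supported in $[0,\varepsilon]$, then $\varphi_k=\varphi_+$ on $[\varepsilon,1]$. Letting $\varepsilon\to0$, bounded convergence shows that each endpoint is approached, simultaneously for $\tau_0$ and $\tau_1$. The set of functions $k$ is convex and $k\mapsto\tau_x(\varphi_k)$ is continuous, so every intermediate value of $\tau_0$, $\tau_1$, or $\tau$ is attained.
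\end{proof}

For Theorem \ref{t4} we use three facts about a closed convex set with non-empty interior. Call a boundary point \emph{smooth} if it has exactly one outward unit normal.
\begin{itemize}
\item[(F1)] The set is the intersection of its supporting half-spaces at smooth points (Rockafellar, 1970, Theorem 18.8).
\item[(F2)] Every outward normal at a boundary point $w$ lies in the closed convex cone generated by limits of normals at smooth points tending to $w$ (Rockafellar, 1970, Theorem 25.6, applied to the gauge).
\item[(F3)] The set is invariant under the forward flow of a Lipschitz vector field $\xi$ if $\nu\cdot\xi(w)\leq0$ for every outward normal $\nu$ at every boundary point $w$ (Nagumo, 1942).
\end{itemize}

\begin{proof}[Proof of Theorem \ref{t4}]
Replace $\Gamma$ by $G^{-1}\circ\Gamma\in\cG_\Lambda$, where $\Lambda=L^2$. It is then enough to treat the case in which $G$ is the identity and $S_0=S_1=S=\mu(\cW)$. Let $I_i=\mu_i(\cW)$. Cofactors of the gradients give non-vanishing $C^2$ functions $c_i$ with $\sum_ic_i\nabla\mu_i=0$.

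Suppose the result fails. Then there are $\Gamma_n\in\cG_\Lambda$ with
\[
\varepsilon_n:=\sup_{s\in S}|\Gamma_n(s)-s|>n\delta_n,\qquad\delta_n:=d_H(\Gamma_n(S),S).
\]
We pass to subsequences freely.

\emph{Step 1: linearization.} Since $\varepsilon_n\leq\operatorname{diam}S+\delta_n$, we have $\delta_n\to0$. By the Arzel\`a--Ascoli theorem, $\Gamma_n$ converges locally uniformly to a member of $\cG_\Lambda$ that maps $S$ onto itself. By Lemma \ref{rigid} this limit is the identity on $S$. Hence $\varepsilon_n\to0$.

Define $h_{ni}(t)=(\gamma_{ni}(t)-t)/\varepsilon_n$ on $I_i$, so that $\max_i\sup|h_{ni}|=1$. For each $w\in\cW$ choose $w_n\in\cW$ with $|\mu(w_n)-\Gamma_n(\mu(w))|\leq\delta_n$, and put $\xi_n(w)=(w_n-w)/\varepsilon_n$. An injective immersion of a compact set has a Lipschitz inverse, so the $\xi_n$ are uniformly bounded. Taylor's theorem and convexity give
\begin{gather}
\sup_{\cW}|h_{ni}\circ\mu_i-\nabla\mu_i\cdot\xi_n|\to0,\label{lin}\\
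\nu\cdot\xi_n(w)\leq0\quad\text{for each outward normal $\nu$ at each boundary point }w.\label{in}
\end{gather}

We also have $d_H(\Gamma_n^{-1}(S),S)\leq\Lambda\delta_n$. So the functions $\tilde h_{ni}(t)=(\gamma_{ni}^{-1}(t)-t)/\varepsilon_n$ satisfy (\ref{lin}) and (\ref{in}) with their own bounded vector fields. They are opposite in sign to $h_{ni}$, and $|h_{ni}|/\Lambda\leq|\tilde h_{ni}|\leq\Lambda|h_{ni}|$.

\emph{Step 2: convergence away from the endpoints.} We average over level sets, as in the analysis of additive models (Breiman and Friedman, 1985). Assume that each $h_{ni}$ converges weak-$*$ in $L^\infty(I_i)$.

Every interior point of $I_1$ is the value of $\mu_1$ at an interior point of $\cW$. Near that point use the coordinates $t=(\mu_1,\dots,\mu_d)$ and write $\mu_0=F(t)$. By (\ref{lin}), uniformly on a small box,
\[
h_{n1}(t_1)=\frac{h_{n0}(F(t))}{F_1(t)}-\sum_{i\geq2}\frac{F_i(t)}{F_1(t)}h_{ni}(t_i)+o(1).
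\]
Integrate against a smooth compactly supported probability density in $(t_2,\dots,t_d)$. In the first term change variables from $t_2$ to $F(t)$. This gives
\[
h_{n1}(t_1)=\sum_{i\neq1}\int k_i(t_1,s)h_{ni}(s)\,ds+o(1)
\]
with $C^2$ kernels $k_i$ that are compactly supported in $s$. So $h_{n1}$ converges locally uniformly on the interior of $I_1$ to a bounded $C^2$ function $h_1$. By symmetry the same holds for every index. By (\ref{lin}), $\xi_n$ converges on the interior of $\cW$ to a bounded $C^2$ field $\xi$ with
\begin{equation}\label{limit}
\nabla\mu_i\cdot\xi=h_i\circ\mu_i,\qquad i=0,\dots,d .
\end{equation}

Let $w$ be a smooth boundary point with normal $\nu$. If $\mu_i(w)$ is an endpoint of $I_i$, then $\nabla\mu_i(w)$ is parallel to $\nu$. By general position this happens for at most one $i$. The other $d$ equations in (\ref{lin}) show that $\xi_n$ converges uniformly near $w$ to a continuous extension of $\xi$. So (\ref{in}) gives $\nu\cdot\xi(w)\leq0$.

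\emph{Step 3: the limit is zero.} On compact subsets of the interior of $I_i$, $\tilde h_{ni}=-h_{ni}\circ\gamma_{ni}^{-1}\to-h_i$. Applying Step 2 to the inverse maps gives $\nu\cdot\xi=0$ at every smooth boundary point.

We next show that $\xi$ and the $h_i$ are Lipschitz. Put $q_i=h_i'\circ\mu_i$. Differentiating (\ref{limit}),
\begin{equation}\label{dlimit}
D\xi^{\top}\nabla\mu_i+(\nabla^2\mu_i)\xi=q_i\nabla\mu_i .
\end{equation}
Multiply by $c_i$ and sum to obtain
\[
\sum_{i\geq1}c_i(q_i-q_0)\nabla\mu_i=\sum_{i\geq0}c_i(\nabla^2\mu_i)\xi .
\]
So $q_i-q_0=B_i\cdot\xi$, for fields $B_i$ that are $C^1$ near $\cW$. With (\ref{dlimit}), this gives $\|D\xi\|\leq K(1+|q_0|)$ for some constant $K$.

The function $q_0$ is constant on level sets of $\mu_0$, and $q_0+B_1\cdot\xi$ is constant on level sets of $\mu_1$. Hence $|\nabla q_0|\leq K(1+|q_0|)$, after increasing $K$. Gronwall's inequality along segments shows that $q_0$ is bounded. So all the $q_i$ and $D\xi$ are bounded, as claimed.

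Extend $\xi$ and the $h_i$ to Lipschitz functions on $\R^d$ and $\R$. By (F2), $\xi$ is orthogonal to every normal at every boundary point. By (F3), its flow $\varphi_s$ maps $\cW$ onto itself. By (\ref{limit}), $\mu_i\circ\varphi_s=\gamma_{i,s}\circ\mu_i$, where $\gamma_{i,s}$ is the flow of $h_i$. Lemma \ref{rigid} shows that $\gamma_{i,s}$ is the identity on $I_i$. Thus $h_i=0$ on $I_i$ for every $i$.

\emph{Step 4: the endpoints.} There are an index $j$ and points $t_n\in I_j$ with $|h_{nj}(t_n)|=1$. By Step 3, $t_n$ tends to an endpoint of $I_j$. After translating and possibly reflecting $\mu_j$, this endpoint is $0=\min I_j=\mu_j(p)$ for a boundary point $p$.

One of $h_{nj}(t_n)$ and $\tilde h_{nj}(t_n)$ is at most $-1/\Lambda$. From here on we use only (\ref{lin}), (\ref{in}), boundedness, and $\delta_n=o(\varepsilon_n)$, which hold for both families. So we may assume $h_{nj}(t_n)\leq-1/\Lambda$. Since $h_{nj}(0)\geq-\Lambda\delta_n/\varepsilon_n\to0$, we have $t_n>0$ for large $n$.

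Rescale by writing $w=p+t_nu$. The sets $T_n=(\cW-p)/t_n$ converge to the tangent cone $T$ of $\cW$ at $p$. The functions $(\mu_i(p+t_nu)-\mu_i(p))/t_n$ converge in $C^3$ on compact sets to $\ell_i(u)=\nabla\mu_i(p)\cdot u$. Because $p$ minimizes $\mu_j$, we have $\ell_j(T)=[0,\infty)$.

Apply Step 2 to the functions $s\mapsto h_{ni}(\mu_i(p)+t_ns)$. The kernels now depend on $n$ and converge uniformly, which does not affect the argument. We obtain bounded $C^2$ limits $\hat h_i$ on the interiors of the intervals $\ell_i(T)$, with
\[
\sum_ic_i(p)\,\hat h_i(\ell_i(u))=0
\]
on the interior of $T$. Differentiating and using general position shows that $\hat h_i'\circ\ell_i$ is the same function for all $i$. It is constant along the kernels of both $\ell_0$ and $\ell_1$, so it is constant. Since $\hat h_j$ is bounded on a half-line, this constant is zero. The rescaled fields $\xi_n(p+t_nu)$ therefore converge to a constant vector $b$, with
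\[
\ell_j(b)=\hat h_j(1)\leq-1/\Lambda .
\]

Let $u$ be a smooth boundary point of $T$ with normal $\nu$. Choose boundary points $u_n$ of $T_n$ that tend to $u$, with outward unit normals $\nu_n$. Every limit point of $\nu_n$ is normal to $T$ at $u$, so $\nu_n\to\nu$. As in Step 2, at least $d$ of the values $\ell_i(u)$ are interior to $\ell_i(T)$, so $\xi_n(p+t_nu_n)\to b$. Then (\ref{in}) gives $\nu\cdot b\leq0$. The supporting hyperplanes of a cone pass through the origin, so (F1) gives $b\in T$. But then $\ell_j(b)\geq0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
i. Since $G(S_0)=S_1$, the objective at $G$ is at most $(L+1)\delta$. The same bound holds at $\hat\Gamma$, so $d_H(\hat\Gamma(S_0),S_1)\leq2(L+1)\delta$. Apply Theorem \ref{t4}.

ii. Let $\varphi$ be the rival's alignment. For a dense set of $v$ there is a function $\gamma_v$ with difference quotients in $[1/L,L]$ such that
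\[
|m_1(\varphi(w),v)-\gamma_v(m_0(w,v))|\leq\delta\quad\text{for almost all }w .
\]
By continuity and the Arzel\`a--Ascoli theorem, the same holds at $v_0,\dots,v_d$. So some $\Gamma\in\cG_L$ satisfies $|G(\mu(\varphi(w)))-\Gamma(\mu(w))|\leq\delta$ on a full-measure set. This set and its image under $\varphi$ are dense, so $d_H(\Gamma(S_0),S_1)\leq\delta$.

Theorem \ref{t4} now gives $|G(\mu(\varphi(w)))-G(\mu(w))|\leq(1+K)\delta$. The map $G\circ\mu$ has a Lipschitz inverse. Hence $|\varphi(w)-w|$ and $|\varphi^{-1}(w)-w|$ are bounded almost everywhere by a constant times $\delta$. The result follows from (\ref{tau}) and the Lipschitz continuity of $m_0$ and $m_1$.
\end{proof}

\end{document}
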